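# ROSA Beyond One Layer: Worst-Case Limits of Merged Low-Rank Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Subspace Adaptation (ROSA) repeatedly trains rank-$R$ adapters and merges them into a model. On linear regression, if every round is solved exactly, it reaches the optimum in finitely many rounds at any rank. We determine how much of this guarantee survives in networks with hidden layers under the squared loss.

For linear networks of any depth with smallest hidden width $k\ge R$, each exact round removes at least a fraction $R/k$ of the excess loss, whatever the data and weights. For $k\ge 2R$ this is tight up to a constant factor. On an instance with nonzero optimal loss, exact ROSA never terminates and needs $\Omega((k/R)\log(1/\varepsilon))$ rounds to reach relative accuracy $\varepsilon$.

For bias-free two-layer ReLU networks of width $k\ge2$, no rank below $k$ guarantees any progress. We give $O(k^4)$ samples, labelled by a teacher of the same width, on which no sequence of rank-$(k-1)$ updates lowers the loss without first multiplying it by a prescribed factor. With Gaussian inputs and $k\ge5$, we give a teacher that one adapter of rank $\lceil k/2\rceil-1$ fits exactly, while exact ROSA at any smaller rank never removes more than a fraction $1/k$ of the loss.

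## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) saves memory by confining the change in each weight matrix to rank $R$. Merging the adapter and training a new one lifts this restriction. Hameed et al. (2024) build ROSA on this idea and support it with a theorem. For the loss $\|XW-Y\|_F^2$, exactly solved rounds reach the optimum from $W_0$ within $\lceil \operatorname{rank}(XW_0-Y)/R\rceil$ merges, whether or not the optimal loss is zero. In that setting, a small rank costs only time.

The theorem concerns one matrix, but ROSA adapts many layers at once. Its authors test a two-layer ReLU network with Gaussian inputs, and take the outcome as evidence that the theorem extends beyond linear regression.

In this work we ask how far it can be extended. Expressiveness is no obstacle, since every matrix is a sum of rank-one matrices. The difficulty is that a round which is optimal in itself may lead to the optimum slowly, or not at all. Our contributions are the following.

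- **A rate for linear networks.** With smallest hidden width $k\ge R$, the excess loss after $t$ exact rounds is at most $(1-R/k)^t$ times its initial value. No spectral gap or condition number appears (Theorem 1).
- **A matching lower bound.** For $k\ge2R$ and every depth of at least two, finite termination fails. The worst-case number of exact rounds is $\Theta((k/R)\log(1/\varepsilon))$ for $\varepsilon\le1/2$ (Theorem 2).
- **The exact rank threshold for two-layer ReLU networks.** For bias-free networks with a teacher of the same width $k$, exact ROSA succeeds on every instance if and only if $R\ge k$ (Theorem 3).
- **Failure on Gaussian inputs.** For such networks with $k\ge5$, every rank up to $\lceil k/2\rceil-2$ can fail even when the inputs are Gaussian (Theorem 4).

The two ReLU lower bounds hold for every rule for choosing the updates, provided the loss stays within a prescribed multiple of its initial value.

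## 2 Related Work

**Merged adapters:** The closest result is the theorem of Hameed et al. (2024). ReLoRA (Lialin et al., 2024) and Chain of LoRA (Xia et al., 2024) also merge and restart. Vandchali et al. (2025) study inexact rounds in linear regression, and Li et al. (2026) describe which weights repeated merging can express. Malinovsky et al. (2024) prove a linear rate for a randomized chain. It depends on the ambient dimension and needs global smoothness and a Polyak–Łojasiewicz inequality. Linear networks generally satisfy neither assumption.

**Linear networks:** Zeng and Lee (2024) show that, for $L$ square layers under non-singularity assumptions, one rank-$R$ update can remove the top $RL$ singular components of the error. This suggests that depth speeds ROSA up. Theorem 2 shows that with narrow hidden layers, depth leaves the worst-case order unchanged. Alternating least squares for low-rank approximation is a form of subspace iteration (see Aizenbud and Sober, 2019). On our instance, globally optimal joint updates reduce to that iteration.

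**Spurious minima:** Two-layer ReLU networks have spurious local minima on Gaussian inputs (Safran and Shamir, 2018; Arjevani and Field, 2021; Zimmermann et al., 2026). They can also have disconnected sublevel sets (Venturi et al., 2019; Nguyen, 2021). These results concern small perturbations or continuous paths, whereas a rank-one update can send a neuron anywhere. For example, the disconnected minima of Nguyen (2021) differ by a swap of two neurons, which has rank one. To our knowledge, barriers against all updates of rank proportional to the width are new.

**Borrowed tools:** Theorem 1 combines principal vectors (Björck and Golub, 1973) with the averaging over swaps used in local search (Arya et al., 2004). Lemma 2 is a standard curvature bound for low-rank matrices (compare Barber and Ha, 2018). Encoding a combinatorial problem in training data, as in Theorem 3, is familiar from hardness proofs (Blum and Rivest, 1992). Theorem 4 perturbs a known sign-flip symmetry (Petzka et al., 2020).

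## 3 Method

We define the procedure in Section 3.1 and state the results in Section 3.2. Throughout, $R\ge1$, and unmarked matrix norms and inner products are Frobenius.

### 3.1 ROSA on Several Layers

A *rank-$R$ update* adds a matrix of rank at most $R$ to every layer. A *rank-$R$ chain* is a sequence of networks obtained from the pre-trained one by successive rank-$R$ updates. Write $\mathcal L_t$ for the loss after $t$ updates. A chain is *$K$-bounded* if $\mathcal L_t\le K\mathcal L_0$ for all $t$.

A run of *exact ROSA* is a rank-$R$ chain in which each update minimizes the loss globally, over all layers jointly. For one layer, this is the procedure analysed by Hameed et al. (2024). Their implemented algorithm instead initializes each adapter from sampled singular vectors and trains it by gradient steps.

**Proposition 1.** *A run of exact ROSA is a $1$-bounded rank-$R$ chain. The implemented algorithm, observed at its merges, produces a rank-$2R$ chain for any sampling rule and optimizer.*

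*Proof.* The zero update is always allowed, which gives the first claim. An implemented round replaces an initial adapter $AB$ by a trained one $A'B'$, and $A'B'-AB$ has rank at most $2R$. ∎

### 3.2 Theoretical Analysis

A linear network of depth $L\ge2$ has product $P=W_1\cdots W_L$ and loss $\mathcal L(P)=\|XP-Y\|^2$. Let $k$ be its smallest hidden width. Its *excess loss* is
$$\mathcal E(P)=\mathcal L(P)-\min_{\operatorname{rank}P'\le k}\mathcal L(P').$$
The minimum is the best loss available to full fine-tuning. Write $\mathcal E_t$ for the excess after $t$ rounds.

**Theorem 1.** *Let $R\le k$. For any data and any weights, some rank-$R$ update multiplies the excess loss by at most $1-R/k$. Hence every run of exact ROSA satisfies*
$$\mathcal E_t\le(1-R/k)^t\,\mathcal E_0 .$$

**Theorem 2.** *Let $L\ge2$, $k\ge2R$, $m=\lfloor k/(2R)\rfloor$ and $0<\tau<1/2$. Take all hidden widths equal to $k$, with $X=I_{2k}$ and $Y=\operatorname{diag}(I_k,\tau I_k)$. There are pre-trained weights from which every round has a minimizer and every run of exact ROSA satisfies*
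$$\mathcal E_t\ge\tau^{2t/m}\,\mathcal E_0>0\qquad\text{for all }t .$$

*Proof.* See Appendices A.1 and A.2. ∎

Let $T(\varepsilon)$ be the worst-case number of rounds needed for $\mathcal E_t\le\varepsilon\mathcal E_0$, where $0<\varepsilon<1$. Letting $\tau\to1/2$ gives, for $k\ge2R$ and every $L\ge2$,
$$\Big\lfloor\frac k{2R}\Big\rfloor\log_4\frac1\varepsilon\;\le\;T(\varepsilon)\;\le\;\Big\lceil\frac kR\ln\frac1\varepsilon\Big\rceil .$$
When $2R$ divides $k$, the two sides differ by the factor $\ln16<2.78$, up to rounding.

Next consider ReLU networks of width $k$,
$$f(x)=\sum_{j=1}^k a_j\,(w_j^\top x)_+ ,\qquad W=[w_1,\dots,w_k].$$
The output layer $a$ is a single column, so every update may retrain it completely. Labels come from a teacher $f^*$ of the same form and width, so the optimal loss is zero.

**Theorem 3.** *For every $k\ge2$ and $K\ge1$ there are a teacher, a pre-trained network and at most $6k^4$ inputs in $\mathbb R^{2k}$ with the following property. For the loss $\sum_x(f(x)-f^*(x))^2$, every $K$-bounded rank-$(k-1)$ chain satisfies $\mathcal L_t\ge\mathcal L_0>0$ for all $t$.*

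**Theorem 4.** *Let $k\ge5$, $K\ge1$ and $r=\lceil k/2\rceil-1$. For the loss $\mathbb E_{x\sim\mathcal N(0,I_k)}(f(x)-f^*(x))^2$, there are a teacher and a pre-trained network such that:*

1. *they differ only by a matrix of rank $r$ in the first layer;*
2. *every $K$-bounded rank-$(r-1)$ chain satisfies $\mathcal L_t\ge(1-1/k)\,\mathcal L_0>0$ for all $t$.*

*Proof.* See Appendices A.3 and A.4. ∎

Theorem 3 is sharp, because one update of rank $k$ reaches any teacher. In Theorem 4, one optimal LoRA adapter of rank $r$ removes the whole loss, while any number of exact ROSA rounds of rank $r-1$ remove at most a fraction $1/k$. By Proposition 1, both theorems also cover $K$-bounded runs of the implemented algorithm, when $2R\le k-1$ and $2R\le r-1$ respectively.

## 4 Hard Instances

This section gives the three constructions. In each, $\eta>0$ is a small parameter fixed in the proof.

### 4.1 Linear Networks

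Assign neuron $i$ to coordinates $i$ and $k+i$, on which $Y$ equals $\operatorname{diag}(1,\tau)$. A neuron with *slopes* $(u,v)$ contributes the multiple of $(1,u)^\top(1,v)$ closest to this block. The optimal slopes are $(0,0)$.

Call slopes $(x,\tau x)$ *type I* and slopes $(\tau x,x)$ *type II*, both with *amplitude* $x$. Put $\rho=\tau^{1/m}$. A product is in *state $t$* if it has exactly $R$ neurons of each type at each of the amplitudes
$$\eta\rho^t,\ \eta\rho^{t+1},\ \dots,\ \eta\rho^{t+m-1},$$
and its other $k-2mR$ neurons are optimal. The pre-trained weights are any factorization of a product in state $0$.

Repairing $R$ neurons per round would reach the optimum in $2m\le k/R$ rounds. Exact ROSA gains more in the current round by spending its first-layer adapter on $R$ neurons and its last-layer adapter on $R$ others. Each of these $2R$ neurons takes one step of the power method, and none is ever fully repaired.

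### 4.2 ReLU Networks on Finite Data

Take
$$f^*(x)=\sum_{i\le k}(x_i)_+,\qquad f_0(x)=\sum_{j>k}(x_j)_+$$
as teacher and pre-trained network. For each pair $i\le k<j$, define $k(2k-3)+1$ *centers*. They have $x_i=x_j=0$, and their other coordinates are
$$-(1,s,\dots,s^{2k-3}),\qquad s=1,\dots,k(2k-3)+1 .$$
Each center $c$ contributes the triple of inputs
$$c-\beta(e_i+e_j),\qquad c,\qquad c+\beta(e_i+e_j),$$
where $\beta>0$ is fixed in the proof. Both networks output $(0,0,\beta)$ on this triple.

Add one *final triple* $\eta(c^\circ-z),\ \eta c^\circ,\ \eta(c^\circ+z)$, where $c^\circ=\sum_{j>k}e_j$ and $z=\frac{3k}2(e_1-e_2)$. Its labels are $\eta k(\frac32,0,\frac32)$, and $f_0$ outputs $\eta k(1,1,1)$. Thus $\mathcal L_0=\frac32\eta^2k^2$. The number of inputs is $3k^2(2k^2-3k+1)+3\le6k^4$.

The centers force the neurons to form a vertex cover of the complete bipartite graph on $k+k$ vertices. That graph has only two covers of size $k$, and they are disjoint.

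### 4.3 ReLU Networks on Gaussian Data

Let $\bar e=(1,\dots,1)^\top/\sqrt k$ and $S=I-\bar e\bar e^\top$, with columns $s_1,\dots,s_k$. Up to scaling, their only linear relation is $\sum_js_j=0$. Hence
$$f^\circ(x):=\sum_j(s_j^\top x)_+=\sum_j(-s_j^\top x)_+ .$$
Flipping all neurons preserves this function, and flipping a nonempty proper subset does not.

Let $j\mapsto j'$ swap $1\leftrightarrow2$, $3\leftrightarrow4$, and so on, fixing $k$ if $k$ is odd. Set all output weights to $1$, and give the teacher and the pre-trained network the neurons
$$w_j^*=s_j+\eta\bar e,\qquad w_j^0=-s_{j'}+\eta\bar e .$$
The differences $s_j+s_{j'}$ are $\lceil k/2\rceil$ distinct vectors with exactly one linear relation. This proves part 1 of Theorem 4.

### 4.4 Limitations

The lower bounds are worst-case statements and do not contradict experiments with random teachers. Theorem 2 needs $k\ge2R$, concerns exact rounds, and has nonzero optimal loss. Theorems 3 and 4 use bias-free students that are no wider than their teachers. Their initial losses are small, by amounts that depend on $k$ and $K$ and that we do not quantify.

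### 4.5 Conclusion & Future Work

The finite-round guarantee of ROSA does not survive a hidden layer in the worst case. In linear networks it becomes a geometric rate, whose order we determined for $k\ge2R$. In two-layer ReLU networks it fails at every rank below the width. It remains open to find the number of rounds for linear networks with zero optimal loss, and the exact rank threshold for Gaussian inputs, which lies between $\lceil k/2\rceil-1$ and $k$.

## Appendix A: Theorem Proofs

### A.1 Proof of Theorem 1

We first show that one update can replace $R$ components of the product, even when layers are singular.

**Lemma 1.** *Suppose $W_1\cdots W_L=P_0+P_1$ has rank $\operatorname{rank}P_0+\operatorname{rank}P_1$, where $\operatorname{rank}P_0\le k-R$ and $\operatorname{rank}P_1\le R$. For every $N$ of rank at most $R$, some rank-$R$ update has product $P_0+N$.*

*Proof.* Consider a factorization $FG=P_0+P_1$ with inner dimension at least $k$. We construct an idempotent $\Pi$ of rank $R$ with $F(I-\Pi)G=P_0$.

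Write $FG=\sum_{i\le p}y_i\phi_i^\top$, where $p=\operatorname{rank}(FG)$ and the first $p_0=\operatorname{rank}P_0$ terms sum to $P_0$. The $y_i$ are independent, and so are the $\phi_i$. Choose $x_j$ with $\phi_i^\top x_j=\delta_{ij}$ and put $c_i=Gx_i$. Then $Fc_i=y_i$, so the $c_i$ together with a basis of $\ker F$ extend to a basis of the inner space.

Let $\Pi$ be the coordinate projection onto $R$ of these basis vectors, including $c_{p_0+1},\dots,c_p$ and excluding $c_1,\dots,c_{p_0}$. The rank assumptions allow this choice. The columns of $G-\sum_ic_i\phi_i^\top$ lie in $\ker F$, which $\Pi$ maps into itself. Hence $F(I-\Pi)G=P_0$.

Apply this at the first hidden layer. Then apply it at each later hidden layer to the modified product, with the splitting $P_0+0$. We obtain idempotents $\Pi_l$ of rank $R$ such that, with $Q_l=I-\Pi_l$, the matrices
$$M_l=W_1Q_1W_2\cdots Q_{l-1}W_l$$
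satisfy $M_L=P_0$.

Factor $\Pi_l=E_lH_l$ with $H_lE_l=I_R$, so that $H_lQ_l=0$. Factor $N=ZH_L$ with inner dimension $R$. For a matrix $A$ to be chosen, set
$$W_1'=W_1+AH_1,\qquad W_l'=Q_{l-1}W_l+E_{l-1}H_l\quad(2\le l\le L).$$
This is a rank-$R$ update, since $W_l'-W_l=E_{l-1}(H_l-H_{l-1}W_l)$. By induction,
$$W_1'\cdots W_l'=M_l+\Big(A+\sum_{j<l}M_jE_j\Big)H_l .$$
Take $A=Z-\sum_{j<L}M_jE_j$. ∎

Now let $P$ be the current product and $P^*$ an optimal one. Choose orthonormal bases $(a_i)$ and $(b_i)$ of their row spaces with $a_i^\top b_j=0$ for $i\ne j$. Such bases come from the SVD of the matrix of inner products between any two orthonormal bases. Pad both lists with zero vectors to length $k$. For $J\subseteq\{1,\dots,k\}$ put
$$P_J=\sum_{i\notin J}Pa_ia_i^\top+\sum_{i\in J}P^*b_ib_i^\top .$$
The nonzero vectors $Pa_i$ are independent. So when $|J|=R$, Lemma 1 applies with $P_0=\sum_{i\notin J}Pa_ia_i^\top$, and one update reaches $P_J$.

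The $k$ terms of $XP_J$ are mutually orthogonal. Therefore
$$\mathcal L(P_J)=\mathcal L(0)+\sum_{i\notin J}\big(\mathcal L(Pa_ia_i^\top)-\mathcal L(0)\big)+\sum_{i\in J}\big(\mathcal L(P^*b_ib_i^\top)-\mathcal L(0)\big).$$
The empty set gives $\mathcal L(P)$ and the full set gives $\mathcal L(P^*)$. The average over sets of size $R$ is thus $(1-\frac Rk)\mathcal L(P)+\frac Rk\mathcal L(P^*)$. Some $J$ does at least as well as the average. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *Let $\Delta^*$ have rank $p$, with all nonzero singular values equal to $g$. Suppose $N^\top\Delta^*=0$, $N\Delta^{*\top}=0$ and $\|N\|_{\rm op}\le\theta g$, where $\theta>0$. Then every $\Delta$ of rank at most $p$ satisfies*
$$2\langle N,\Delta-\Delta^*\rangle\ge-\theta\|\Delta-\Delta^*\|^2 .$$

*Proof.* By the Eckart–Young theorem, $\Delta^*$ is a best rank-$p$ approximation of $\Delta^*-N/\theta$. So $\|\Delta-\Delta^*+N/\theta\|^2\ge\|N/\theta\|^2$. Expand the square. ∎

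We show that from any factorization of a product in state $t$, the optimal next product is unique and is in state $t+1$. Put
$$\theta=\max\Big\{\rho,\frac{\tau}{1-\tau}\Big\}<1 .$$

**Step 1: coordinates.** For $U\in\mathbb R^{k\times k}$, let $\Pi_U$ be the orthogonal projector onto $\{(x,Ux):x\in\mathbb R^k\}$. Say that $P$ has *slopes* $(U,V)$ if its column and row spaces are the ranges of $\Pi_U$ and $\Pi_V$. The optimal loss is $\tau^2k$, so such a $P$ satisfies
$$\mathcal E(P)=\Phi(U,V)+\|P-\Pi_UY\Pi_V\|^2, \tag{1}$$
where
$$\Phi(U,V)=k-\big\|(I+U^\top U)^{-1/2}(I+\tau U^\top V)(I+V^\top V)^{-1/2}\big\|^2 .$$
The function $\Phi$ is smooth. At the origin it agrees, up to fourth-order terms, with the positive definite form
$$q(U,V)=\|U\|^2+\|V\|^2-2\tau\langle U,V\rangle=(1-\tau)\big(\|U\|^2+\|V\|^2\big)+\tau\|U-V\|^2 .$$
By continuity of the Hessian, there is a ball $\mathcal B$ around the origin such that
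$$\Phi(\xi+D)\ge\Phi(\xi)+\langle\nabla\Phi(\xi),D\rangle+\tfrac{1+\theta}2\,q(D)\qquad\text{whenever }\xi,\ \xi+D\in\mathcal B. \tag{2}$$

Among matrices of rank at most $k$, the sublevel sets of $\mathcal E$ are compact and shrink to the unique minimizer $\operatorname{diag}(I_k,0)$. So for some $\varepsilon_0>0$, every such matrix with excess at most $\varepsilon_0$ has rank $k$ and slopes in $\mathcal B$.

**Step 2: diagonal slopes.** A product in state $t$ equals $\Pi_UY\Pi_V$ with $U=\operatorname{diag}(u_i)$ and $V=\operatorname{diag}(v_i)$. For diagonal slopes, $\Phi=\sum_i\varphi(u_i,v_i)$, where
$$\varphi(u,v)=1-\frac{(1+\tau uv)^2}{(1+u^2)(1+v^2)},\qquad \partial_u\varphi=\frac{2(1+\tau uv)(u-\tau v)}{(1+u^2)^2(1+v^2)} .$$
At a type I neuron of amplitude $x$,
$$\varphi=\frac{(1-\tau^2)x^2}{1+x^2},\qquad\nabla\varphi=(2h(x),0),\qquad h(x):=\frac{(1-\tau^2)x}{(1+x^2)^2}. \tag{3}$$
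For type II, the two gradient entries are exchanged.

Conjugating $U$ and $V$ by the same diagonal sign matrix preserves $\Phi$. Hence the full gradient of $\Phi$ at diagonal slopes is diagonal, with entries given by (3). Fix $\eta$ so that state $0$ has excess at most $\varepsilon_0$. All later states then do too.

**Step 3: a candidate update.** In state $t$, let $x=\eta\rho^t$. Let $J_1$ and $J_2$ be the sets of type I and type II neurons of amplitude $x$. Change
$$(x,\tau x)\to(\tau^2x,\tau x)\ \text{ on }J_1,\qquad(\tau x,x)\to(\tau x,\tau^2x)\ \text{ on }J_2 .$$
These neurons exchange types and acquire amplitude $\tau x=\eta\rho^{t+m}$. The new slopes $(U^+,V^+)$ therefore define a product $P^+$ in state $t+1$.

To see that one update reaches $P^+$, write $P=FG$ with one column of $F$ and one row of $G$ per neuron. Then $P^+=F^+G^+$, where $F^+$ differs from $F$ only in the columns $J_1$, and $G^+$ differs from $G$ only in the rows $J_2$. Since $P$ has rank $k$ and all hidden widths are $k$, there are invertible $C,C'$ with
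$$W_1=FC,\qquad W_L=C'G,\qquad CW_2\cdots W_{L-1}C'=I .$$
Replace $W_1$ by $F^+C$ and $W_L$ by $C'G^+$.

**Step 4: the candidate is the only optimum.** Suppose a rank-$R$ update gives a product $P'$ with $\mathcal E(P')\le\mathcal E(P^+)$. Then $P'$ has rank $k$ and slopes $(U',V')\in\mathcal B$.

The column spaces of $P$ and $P'$ are those of their first layers. These layers are injective and agree on a subspace of dimension at least $k-R$. The column spaces thus share at least $k-R$ dimensions, so $\operatorname{rank}(U'-U)\le R$. The last layers give $\operatorname{rank}(V'-V)\le R$ in the same way.

Put $D=(D_U,D_V)=(U'-U^+,V'-V^+)$ and $g=(1-\tau^2)x$. The matrices $U^+-U$ and $V^+-V$ are $-g$ times the coordinate projectors onto $J_1$ and $J_2$. Write $\nabla\Phi(U^+,V^+)=2(N_U,N_V)$. Define diagonal matrices $N_1,N_2,N_3$ by the following table, with zeros at optimal neurons. In each row, $h$ is evaluated at the neuron's amplitude in $P^+$.

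| Neuron | $N_U$ | $N_V$ | $N_1$ | $N_2$ | $N_3$ |
|---|---|---|---|---|---|
| in $J_1$ | $0$ | $h$ | $0$ | $h/(1-\tau)$ | $0$ |
| in $J_2$ | $h$ | $0$ | $h/(1-\tau)$ | $0$ | $0$ |
| other, type I | $h$ | $0$ | $h$ | $\tau h/(1-\tau)$ | $h$ |
| other, type II | $0$ | $h$ | $\tau h/(1-\tau)$ | $h$ | $-h$ |

Then
$$N_U=(1-\tau)N_1+\tau N_3,\qquad N_V=(1-\tau)N_2-\tau N_3 .$$
By (3), $h\le\tau g$ in the first two rows and $h\le\rho g$ in the last two. So $N_1,N_2,N_3$ have operator norm at most $\theta g$. They vanish on $J_1$, $J_2$ and $J_1\cup J_2$ respectively.

Apply Lemma 2 three times:

- to $N_1$, with $\Delta^*=U^+-U$, $\Delta=U'-U$ and $p=R$;
- to $N_2$, with $\Delta^*=V^+-V$, $\Delta=V'-V$ and $p=R$;
- to $N_3$, with $\Delta^*=(U^+-U)-(V^+-V)$, $\Delta=(U'-U)-(V'-V)$ and $p=2R$.

This gives
$$\langle\nabla\Phi(U^+,V^+),D\rangle=2(1-\tau)\big(\langle N_1,D_U\rangle+\langle N_2,D_V\rangle\big)+2\tau\langle N_3,D_U-D_V\rangle\ge-\theta\,q(D).$$
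By (2),
$$\Phi(U',V')\ge\mathcal E(P^+)+\tfrac{1-\theta}2\,q(D).$$
Together with (1), this forces $D=0$ and $P'=P^+$.

**Step 5: the rate.** Every run is therefore in state $t$ after $t$ rounds. By (3),
$$\mathcal E_t=2R(1-\tau^2)\sum_{j=0}^{m-1}\frac{\eta^2\rho^{2(t+j)}}{1+\eta^2\rho^{2(t+j)}}\ \ge\ \rho^{2t}\mathcal E_0=\tau^{2t/m}\mathcal E_0>0. \qquad∎$$

### A.3 Proof of Theorem 3

Suppose a network is affine along an equally spaced triple with labels $y_-,y_0,y_+$. Its outputs have zero second difference, so by Cauchy–Schwarz its squared error on the triple is at least
$$\tfrac16(y_--2y_0+y_+)^2. \tag{4}$$

**Step 1: vertex covers.** For a tuple $u=(u_1,\dots,u_k)$ of unit vectors, let
$$\gamma(u)=\max_{\text{centers }c}\ \min_l|u_l^\top c| .$$
Suppose $\gamma(u)=0$, and fix a pair $i\le k<j$. If $u_l\notin\operatorname{span}(e_i,e_j)$, then on that pair's centers $u_l^\top c$ is a nonzero polynomial in $s$ of degree at most $2k-3$. Any $k$ such polynomials vanish on at most $k(2k-3)$ centers in total. Hence some $u_l$ *covers* the pair, meaning that it lies in $\operatorname{span}(e_i,e_j)$.

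A signed coordinate vector covers $k$ pairs, and any other unit vector covers at most one. To cover all $k^2$ pairs, the $u_l$ must be signed coordinate vectors covering disjoint sets of pairs. Up to order and signs, $u$ is therefore the *left* tuple $(e_1,\dots,e_k)$ or the *right* tuple $(e_{k+1},\dots,e_{2k})$.

**Step 2: networks with small loss.** Let $\delta=1/(4k)$. Call a tuple *near-left* if, up to order and signs, each entry is at distance less than $\delta$ from the corresponding entry of the left tuple. Define *near-right* likewise. The remaining tuples form a compact set on which $\gamma$ is continuous and positive. Let $2\beta$ be its minimum there.

Assign to a network the directions $u_l=w_l/\|w_l\|$. If $w_l=0$, use $u_l=(e_1+e_{k+1})/\sqrt2$, so that the network is neither near-left nor near-right.

If a network is neither, some center has $|u_l^\top c|\ge2\beta>\|\beta(e_i+e_j)\|$ for all $l$. The network is then affine along that center's triple, and its loss is at least $\beta^2/6$ by (4). Fix $\eta$ with $K\mathcal L_0<\beta^2/6$. Every network in a $K$-bounded chain is now near-left or near-right.

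**Step 3: changing sides needs rank $k$.** Let $W$ be near-right and $W'$ near-left. Divide column $l$ of $W'-W$ by $\|w_l'\|+\|w_l\|$. The result is within $\delta$ of
$$\pm\lambda_le_{i(l)}\pm(1-\lambda_l)e_{j(l)},$$
where $\lambda_l\in[0,1]$ and the $2k$ indices $i(l),j(l)$ are distinct. These $k$ vectors are orthogonal and have norm at least $1/\sqrt2$. The perturbation has operator norm at most $\delta\sqrt k<1/\sqrt2$. Thus $\operatorname{rank}(W'-W)=k$.

The pre-trained network is near-right. So every $K$-bounded rank-$(k-1)$ chain stays near-right.

**Step 4: the loss floor.** The points $c^\circ$ and $c^\circ\pm z$ have norm at most $3k$, and their last $k$ coordinates equal $1$. Since $3k\delta<1$, no neuron of a near-right network changes sign along the final triple. By (4), such a network has loss at least $(3k\eta)^2/6=\mathcal L_0$. ∎

### A.4 Proof of Theorem 4

It remains to prove part 2. Norms of functions are in $L^2$ of the Gaussian measure, $k$ is fixed, and asymptotics refer to $\eta\to0$ unless another variable is shown.

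For a sign $\sigma$ and $\delta>0$, let $\mathcal N_\sigma$ be the set of networks such that, for some permutation $\pi$ and all $j$,
$$a_j>0\qquad\text{and}\qquad\|a_jw_j-\sigma s_{\pi(j)}\|\le\delta .$$

**Step 1: for each $\delta$, all networks sufficiently close to $f^\circ$ lie in $\mathcal N_+\cup\mathcal N_-$.** Suppose networks outside this set satisfy $f_n\to f^\circ$. Write $f_n=\sum_jc_{j,n}(u_{j,n}^\top x)_+$, with unit vectors $u_{j,n}$ and $c_{j,n}=a_{j,n}\|w_{j,n}\|$. Pass to a subsequence on which $u_{j,n}\to u_j$.

Take a point outside the hyperplanes $u_j^\perp$. On a fixed ball around it, $f_n$ is linear for large $n$, and hence so is $f^\circ$. But $f^\circ$ is non-differentiable at every point of each $s_i^\perp$. So each of the $k$ distinct hyperplanes $s_i^\perp$ lies in $\bigcup_ju_j^\perp$, and must equal one of the $u_j^\perp$. After relabelling, $u_j=\sigma_js_j/\|s_j\|$ with $\sigma_j=\pm1$.

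The functions $(u_j^\top x)_+$ have distinct kinks and are therefore independent. The Gram matrices of the features of $f_n$ thus converge to an invertible matrix. It follows that $c_{j,n}\to c_j$, with
$$\sum_jc_j(u_j^\top x)_+=f^\circ(x)=\tfrac12\sum_j|s_j^\top x| .$$
Comparing even parts gives $c_j=\|s_j\|$. Comparing odd parts gives $\sum_j\sigma_js_j=0$, so all $\sigma_j$ agree. Hence $f_n\in\mathcal N_+\cup\mathcal N_-$ for large $n$, a contradiction.

**Step 2: for small $\delta$, passing from $\mathcal N_-$ to $\mathcal N_+$ needs rank $r$.** Let $(W,a)\in\mathcal N_-$ and $(W',a')\in\mathcal N_+$, with permutations $\pi$ and $\pi'$. Divide column $j$ of $W'-W$ by $1/a_j'+1/a_j$. The result is within $\delta$ of column $j$ of $SM$, where $M$ has columns
$$\lambda_je_{\pi'(j)}+(1-\lambda_j)e_{\pi(j)},\qquad\lambda_j\in[0,1].$$

We claim that $\operatorname{rank}M\ge k/2$. Reorder the columns so that $\pi'$ is the identity. Then $M$ splits into blocks along the cycles of $\pi$, and each fixed point contributes rank one.

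On a cycle of length $\ell\ge2$, one of the sets $\{j:\lambda_j>0\}$ and $\{j:\lambda_j<1\}$ contains a subset $J$ of size $\lceil\ell/2\rceil<\ell$. Suppose the columns in $J$ had a linear relation with nonempty support $J'$.

- In the first case, choose $j\in J'$ with $\pi^{-1}(j)\notin J'$. Row $j$ of the relation then has exactly one nonzero term.
- In the second case, choose $j\in J'$ with $\pi(j)\notin J'$. Row $\pi(j)$ then has exactly one nonzero term.

Both are impossible, so each block has rank at least $\ell/2$. This proves the claim.

Since $S$ has a one-dimensional kernel, $\operatorname{rank}(SM)\ge r$. The possible matrices $M$ form a compact set, so the $r$-th singular value of $SM$ is at least some $\mu>0$. If $\delta\sqrt k<\mu$, then $\operatorname{rank}(W'-W)\ge r$.

**Step 3: linearization in $\mathcal N_-$.** A network in $\mathcal N_-$ computes
$$f_z(x)=\sum_j\big((-s_j+z_j)^\top x\big)_+,\qquad\|z_j\|\le\delta .$$
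For real $b,b'$ we have $|(b+b')_+-b_+-\mathbf 1[b>0]b'|\le|b'|\,\mathbf 1[|b|\le|b'|]$. With dominated convergence, this gives
$$f_z=f^\circ+\mathcal Jz+o(\|z\|),\qquad f^*=f^\circ+\eta\psi+o(\eta),$$
where
$$\mathcal Jz=\sum_j\mathbf 1[s_j^\top x<0]\,z_j^\top x,\qquad\psi=(\bar e^\top x)\sum_j\mathbf 1[s_j^\top x>0].$$

The linear map $\mathcal J$ is injective, because the gradient of $\mathcal Jz$ in $x$ jumps by $\pm z_j$ across $s_j^\perp$. Fix $\delta$ small enough for Step 2, and so that $\|f_z-f^\circ\|\ge c\|z\|$ on $\mathcal N_-$ for some $c>0$. A network in $\mathcal N_-$ with loss $O(\eta^2)$ then has $\|z\|=O(\eta)$. Uniformly over such networks,
$$\|f_z-f^*\|=\|\mathcal Jz-\eta\psi\|+o(\eta). \tag{5}$$

**Step 4: the loss floor.** Put $\chi_j=\operatorname{sign}(s_j^\top x)$ and $\nu=\mathbb E(\sum_j\chi_j)^2$. For $i\ne j$, Sheppard's formula gives $\mathbb E\chi_i\chi_j=\frac2\pi\arcsin\frac{-1}{k-1}<0$, so $\nu\le k$. Also $\nu>0$, since $\sum_j\chi_j=2-k$ near $x=s_1$.

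Write $z_j=\eta(p_j+\alpha_j\bar e)$ with $p_j\perp\bar e$. Then almost everywhere
$$\frac{\mathcal Jz-\eta\psi}\eta=\sum_j\mathbf 1[s_j^\top x<0]\,p_j^\top x+\frac{\bar e^\top x}2\Big(\sum_j(\alpha_j-1)-\sum_j(\alpha_j+1)\chi_j\Big).$$
The standard Gaussian $\bar e^\top x$ is independent of all the $s_j^\top x$ and $p_j^\top x$, and each $\chi_j$ has mean zero. Hence
$$\frac{\|\mathcal Jz-\eta\psi\|^2}{\eta^2}\ge\frac14\Big(\sum_j(\alpha_j-1)\Big)^2+\frac14\,\mathbb E\Big(\sum_j(\alpha_j+1)\chi_j\Big)^2, \tag{6}$$
with equality when all $p_j=0$. The pre-trained network has $p_j=0$ and $\alpha_j=1$, so $\mathcal L_0=(\nu+o(1))\eta^2$.

The right side of (6) is convex and symmetric in the $\alpha_j$. Its minimum is therefore
$$\min_\alpha\frac{k^2(\alpha-1)^2+\nu(\alpha+1)^2}4=\frac{k^2\nu}{k^2+\nu}\ge\frac k{k+1}\,\nu .$$
By (5), every network in $\mathcal N_-$ with loss at most $\mathcal L_0$ has loss at least $(\frac k{k+1}-o(1))\mathcal L_0$. Since $\frac k{k+1}>1-\frac1k$, for small $\eta$ every network in $\mathcal N_-$ has loss at least $(1-\frac1k)\mathcal L_0>0$.

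**Step 5: conclusion.** Every network $f$ in a $K$-bounded chain satisfies
$$\|f-f^\circ\|\le\sqrt{K\mathcal L_0}+\|f^*-f^\circ\|=O(\eta).$$
For small $\eta$, Step 1 places it in $\mathcal N_+\cup\mathcal N_-$, and the pre-trained network lies in $\mathcal N_-$. By Step 2, a $K$-bounded rank-$(r-1)$ chain never leaves $\mathcal N_-$. Step 4 then bounds its loss from below at every round. ∎
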